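\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sq}{sq}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title[Complexity of the total variation flow]{The extinction time of steepest descent for weighted anisotropic total variation is PSPACE-hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study the complexity of following the minimum norm subgradient of a composite sparsity term $\norm{Cx}_1$. If $C$ is a weighted discrete gradient on a two--dimensional grid of $m$ pixels, the resulting path is the anisotropic total variation flow, which reaches a constant image in finite time. For positive integer weights written in binary, we prove that approximating this time within a factor $1.4^m$ is PSPACE-hard. On the other hand, one linear program approximates it within a factor $4^m$, and polynomial space suffices for any number of digits. The path can have $2^{\Omega(m)}$ affine pieces on a grid of nine rows. The hardness extends to the time needed to reach a given tolerance by four standard iterations with unit steps, and by a continuous--time descent enriched with generalized second--order information. The weights in our instances differ by exponentially large factors.
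\end{abstract}
\maketitle

\section{Introduction}

Costs of the form $f(x)+\beta\norm{Cx}_1$ are used whenever a linear transform of the unknown is expected to be sparse. The leading example is the anisotropic total variation, where $C$ takes weighted differences of neighboring pixels. Since such costs are not differentiable, the role of the gradient is played by the subgradient of minimum norm. It is the basis of the orthant--wise method in \cite{dlm} and of its extension to general $C$ by De los Reyes and Merino \cite{dm}, where it is scaled with second--order information from the Huber regularization. The efficiency of these methods depends on the active set $\{i:\langle c_i,x\rangle=0\}$, where $c_i$ are the rows of $C$. It is therefore natural to ask how often this set changes when the minimum norm subgradient is followed, and whether one can predict when it settles.

For the total variation alone, the steepest descent path is the total variation flow, and the active set settles at the \emph{extinction time}, when the image becomes constant. Estimates of this time are a classical subject \cite{acdm,gk,bbcn}, and the affine pieces of the path define the nonlinear spectral decomposition of an image \cite{bgmec}. In one dimension with equal weights, the flow coincides with the regularization path of total variation denoising and has fewer pieces than there are pixels \cite{swbmw}. On graphs the two paths differ and new jumps can appear \cite{kss}; see also \cite{lmm}. Still, the flow seems too tame to be unpredictable. It is nonexpansive, it preserves order, and each of its implicit time steps is a parametric maximum flow problem \cite{hochbaum}.

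Negative results are known for other dynamics. The lasso regularization path can be exponentially long \cite{my}. Predicting the simplex method with Dantzig's rule \cite{fs}, or online gradient descent on a sequence of hinge losses \cite{crw}, is PSPACE-hard. Closest to our construction is the work of \v{S}\'ima and Orponen \cite{so}, in which a clock drives a computation inside a continuous--time Hopfield network. Their energy is nonconvex, and information is kept in bistable units. A convex gradient flow has no such units.

In this paper we prove that the weighted total variation flow on a rectangular grid of $m$ pixels can nevertheless evaluate any quantified Boolean formula. As a consequence, approximating its extinction time within a factor $\rho^m$ is PSPACE-hard for every fixed $1<\rho<\sqrt2$ (Theorem~\ref{t:hard}). This is optimal up to the value of $\rho$, because we also show that the known lower bound for the extinction time is correct within a factor $4^m$ (Theorem~\ref{t:upper}). The same construction gives paths with exponentially many pieces (Theorem~\ref{t:pieces}). To our knowledge, no hardness result for the total variation flow has been published.

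We take from \cite{so} the idea of a driving clock. As in \cite{krentel,fghs}, geometrically decreasing weights make symmetric interactions act in one direction. The new ingredient is a way of producing oscillations and memory from a convex energy: an active edge behaves like dry friction, and friction can delay, store and erase a signal.

Our weights have polynomially many digits but exponentially large ratios, and we make no claim for grids with equal weights. The results concern the prediction of the descent, not the minimization itself, which is easy. They cover the continuous--time form of the enriched direction of \cite{dm}, but not the line--search algorithm of that paper.

The problem is stated in Section~2. In Section~3 we describe the elements of the construction, and Section~4 contains the complexity results. In Section~5 we apply them to iterative methods, to denoising and to pattern matrices with small entries.

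\section{Problem formulation}

Let $C$ be a real $n\times m$ matrix with rows $c_i$, and let $\beta>0$. We consider
\begin{equation}\label{eq:P}
\min_{x\in\reals^m}\ \varphi(x):=f(x)+\beta J(x),\qquad J(x):=\norm{Cx}_1. \tag{P}
\end{equation}
Except in Section~\ref{s:denoise} we take $f=0$ and $\beta=1$. We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norm. We set $\sign(0)=0$, and denote by $\Sign$ the subdifferential of the absolute value, so that $\Sign(0)=[-1,1]$.

\begin{assumption}\label{h:tv}\hspace{1mm}
\begin{enumerate}
\item[(i)] $J(x)=\sum_{\{i,j\}}w_{ij}|x_i-x_j|$, where the sum runs over the edges of a connected graph and the weights are positive rational numbers.
\item[(ii)] The initial point $x^0$ is rational and its entries have sum zero.
\end{enumerate}
\end{assumption}

All numbers are encoded in binary. By a \emph{grid} we mean a rectangular array of pixels in which horizontal and vertical neighbors are joined by edges.

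\subsection{The steepest descent path}
The inclusion
\begin{equation}\label{eq:flow}
\dot x=-C^\top\xi,\qquad \xi_i\in\Sign\langle c_i,x\rangle,\qquad x(0)=x^0,
\end{equation}
has a unique Lipschitz solution. Its right derivative is $-g(x)$, where $g(x)$ is the element of minimum norm in $\partial J(x)$; see \cite{brezis}. Here and below, differential relations hold for almost every $t$. The solution has finitely many affine pieces \cite{bgmec}. It is traced by the active--set method that computes $g(x)$, moves along $-g(x)$ until a nonzero $\langle c_i,x\rangle$ vanishes, and repeats.

The \emph{extinction time} is
\[
T^*:=\inf\{t\geq0: Cx(t)=0\}.
\]
Multiplying both $C$ and $x^0$ by a positive number does not change $T^*$. Multiplying only $x^0$ by $\kappa>0$ gives the path $\kappa x(t/\kappa)$.

Under Assumption~\ref{h:tv}, let $\mu:=\min w_{ij}/m$. Every $x$ with sum zero satisfies $J(x)\geq\mu\norm{x}$. The flow preserves the sum, and $\frac{d}{dt}\norm{x}=-J(x)/\norm{x}\leq-\mu$ while $x\neq0$. Hence $x(t)=0$ for $t\geq T^*$, and
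\begin{equation}\label{eq:mu}
\norm{x(t)}\geq\mu\,(T^*-t)\qquad\text{for }0\leq t\leq T^*.
\end{equation}

\subsection{Stability of the extinction time}

\begin{lemma}\label{l:pert}
Let Assumption~\ref{h:tv} hold. Let $\dot z\in-\partial J(z)+e(t)$ and $z(0)=x^0$, where $e(t)$ has sum zero and $\norm{e(t)}\leq\delta\leq\mu/2$. Then $\norm{z(t)-x(t)}\leq\delta t$. Moreover, $z$ first vanishes at a time $T'$ with $|T'-T^*|\leq2\delta T^*/\mu$, and remains zero afterwards.
\end{lemma}
\begin{proof}
The first estimate follows from the monotonicity of $\partial J$. While $z\neq0$, its norm decreases at a rate of at least $\mu/2$. Since $\norm{z(T^*)}\leq\delta T^*$, we get $T'\leq T^*+2\delta T^*/\mu$. If $T'<T^*$, then \eqref{eq:mu} gives $\mu(T^*-T')\leq\norm{x(T')}\leq\delta T^*$.
\end{proof}

\begin{definition}\label{d:inexact}
Let $\norm{C}\leq1$ and $E:=2+2\sqrt n$. A function $z:[0,\infty)\to\reals^m$ is an \emph{inexact descent path} from $z^0$ if there is a measurable $\xi(t)\in[-1,1]^n$ such that
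\[
\norm{z(t)-\hat z(t)}\leq E,\qquad\text{where }\ \hat z(t):=z^0-\int_0^tC^\top\xi\,ds,
\]
and $\xi_i(t)=\sign\langle c_i,z(t)\rangle$ whenever $|\langle c_i,z(t)\rangle|>E$.
\end{definition}

For instance, the iteration $z^{k+1}=z^k-C^\top\sign(Cz^k)$ defines such a path by $z(t):=z^{\lfloor t\rfloor}$.

\begin{lemma}\label{l:track}
Let Assumption~\ref{h:tv} hold and $\norm{C}\leq1$. One can compute in polynomial time a positive integer $\kappa$ such that every inexact descent path from $\kappa x^0$ satisfies
\[
\kappa(T^*-1)\leq\inf\{t:\norm{z(t)}\leq\kappa\mu/2\}\leq\kappa T^*.
\]
\end{lemma}
\begin{proof}
Let $y(t):=\kappa x(t/\kappa)$, with multiplier $\zeta\in\Sign(Cy)$. Since $\langle\zeta-\xi,Cy\rangle\geq0$,
\[
\frac12\frac{d}{dt}\norm{\hat z-y}^2=\langle\zeta-\xi,C\hat z-Cy\rangle
\leq\sum_{i=1}^n\big(|\langle c_i,\hat z\rangle|-\xi_i\langle c_i,\hat z\rangle\big).
\]
A term of the sum vanishes if $|\langle c_i,\hat z\rangle|>2E$, and is at most $4E$ otherwise. Thus $\norm{z(t)-y(t)}\leq E+\sqrt{8nEt}$. Choose $\kappa$ such that
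\[
E+\sqrt{8nE\kappa\norm{x^0}/\mu}<\kappa\mu/2.
\]
As $T^*\leq\norm{x^0}/\mu$, we have $\norm{z-y}<\kappa\mu/2$ on $[0,\kappa T^*]$. Finally, $y(\kappa T^*)=0$, and $\norm{y(t)}\geq\kappa\mu$ for $t\leq\kappa(T^*-1)$ by \eqref{eq:mu}.
\end{proof}

\section{Computing with the total variation flow}

We first introduce an idealized system in which each variable acts only on later ones, and show that the flow reproduces it. We then design the computation in the idealized system.

\subsection{Friction circuits}
A \emph{friction circuit} consists of gates $j=1,\dots,q$, integer initial values $v_j(0)$, and nonnegative integer coefficients $a_{ji}$ for $0\leq i<j$. The index $0$ is the \emph{ground}, with $v_0\equiv0$. We call $i$ an input of $j$ if $a_{ji}>0$. The gates evolve according to
\begin{equation}\label{eq:ideal}
\dot v_j\in F_j-R_j\Sign(v_j),\qquad
F_j:=\sum_{i<j}a_{ji}\sign(v_i),\qquad R_j:=\sum_{i<j,\ v_i=0}a_{ji}.
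\end{equation}
In words, a nonzero input pulls the gate in the direction of its sign, while a vanishing input pulls it towards zero. The circuit is \emph{regular} if $\sum_{i<j}\pm a_{ji}\neq0$ for every gate $j$ and every choice of signs. We put $M:=\max\{1,|v_1(0)|,\dots,|v_q(0)|\}$ and $H:=2^qM$.

\begin{lemma}\label{l:ideal}
A regular circuit has a unique solution. It first vanishes at a time $\tau\leq H-1$ and remains zero afterwards. There are finite sets $\{0,H\}=\mathcal B_0\subset\dots\subset\mathcal B_q\subset[0,H]$ such that $[0,H]\setminus\mathcal B_j$ consists of at most $2^j$ intervals, on each of which $v_1,\dots,v_j$ are affine and have constant sign.
\end{lemma}
\begin{proof}
We solve for the gates in order. On an interval where the earlier gates have constant sign, $F_j$ and $R_j$ are constant. The inclusion for $v_j$ is then monotone and has a unique solution. This solution is affine until it reaches zero, after which it either stays there or leaves affinely for the rest of the interval. So each interval is split at most once.

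Suppose that the earlier gates vanish from time $\tau_{j-1}$ on, with $\tau_0=0$. The speed of $v_j$ never exceeds $\sum_ia_{ji}\geq1$, and after $\tau_{j-1}$ it approaches zero at exactly this speed. Thus we may take $\tau_j=2\tau_{j-1}+M$, and $\tau_q=(2^q-1)M\leq H-1$.
\end{proof}

\subsection{Realization by the flow}
A \emph{layout} of a circuit is a graph with an involutive automorphism, called the reflection, and a partition of its vertices into connected sets $V_{-q},\dots,V_q$. We require that the reflection map $V_j$ onto $V_{-j}$, and that some edge join $V_j$ to $V_i$ whenever $a_{ji}>0$.

\begin{proposition}\label{p:real}
Given a regular circuit and a layout, one can compute in polynomial time positive integer weights for all edges, and an integer vector $x^0$ with sum zero, such that
\begin{enumerate}
\item[(i)] $|T^*-\tau|\leq2$;
\item[(ii)] for all $t\in[0,H]$ outside a set of measure at most $1/2$, and all $j$ with $v_j(t)\neq0$, the entries of $x(t)$ on $V_j$ have the sign of $v_j(t)$.
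\end{enumerate}
\end{proposition}
\begin{proof}
Let $m$ be the number of vertices, and define
\[
\Lambda:=m\sum_{i<j}a_{ji},\qquad U:=M+\Lambda H,\qquad \eta_j:=\varepsilon U\,(2^{q+4}\Lambda)^j.
\]
Here $\varepsilon$ is the largest negative power of two with $2^{q+1}\eta_q\leq1/2$. It has polynomially many digits, and $\varepsilon\Lambda\leq1/2$.

\emph{Step 1: the weights.} For each $a_{ji}>0$ select one edge between $V_j$ and $V_i$, and give it and its mirror image the weight
\[
\omega_{ji}:=|V_j|\,\varepsilon^ja_{ji}.
\]
Let $S$ be the sum of all these weights. Give weight $2S$ to the edges of a spanning tree of each of the sets $V_{-q},\dots,V_q$. The other edges are removed until Step 3. The graph stays connected, because every gate has an input.

Let $\mathcal X$ be the space of vectors that vanish on $V_0$ and take constant values $\pm x_j$ on $V_{\pm j}$. Define $x^0\in\mathcal X$ by $x_j^0=\varepsilon^jv_j(0)$. With $x_0:=0$, the gradient flow of the restriction of $J$ to $\mathcal X$ satisfies
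\begin{equation}\label{eq:reduced}
|V_j|\,\dot x_j=\sum_{i<j}\omega_{ji}\xi_{ji}-\sum_{k>j}\omega_{kj}\xi_{kj},\qquad \xi_{ji}\in\Sign(x_i-x_j),
\end{equation}
for $j=1,\dots,q$.

This curve also solves \eqref{eq:flow}. Indeed, use the opposite multipliers on the mirror edges, so that the forces on $V_0$ cancel. On each set of the partition, the velocity minus the force of the selected edges then has sum zero and $1$--norm at most $2S$. It is therefore produced by multipliers in $[-1,1]$ on the edges of the spanning tree, and these edges are active.

For $u_j:=\varepsilon^{-j}x_j$, equation \eqref{eq:reduced} gives $u_j(0)=v_j(0)$ and
\begin{equation}\label{eq:scaled}
\dot u_j\in\sum_{i<j}a_{ji}\Sign(u_i-\varepsilon^{j-i}u_j)+[-\varepsilon\Lambda,\varepsilon\Lambda].
\end{equation}
By \eqref{eq:reduced} and \eqref{eq:ideal}, $|\dot u_j|\leq\Lambda$ and $|\dot v_j|\leq\Lambda$. In particular, $|u_j|\leq U$ on $[0,H]$.

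\emph{Step 2: comparison with the circuit.} Call $t\in[0,H]$ \emph{$j$--good} if its distance to $\mathcal B_j$ is at least $\eta_j$. The other times have measure at most $2^{j+1}\eta_j$, and a $j$--good time is $i$--good for $i<j$. We claim that at every $j$--good time
\begin{equation}\label{eq:claim}
u_j=0\ \text{ if }v_j=0,\qquad \sign(v_j)\,u_j>\varepsilon U\ \text{ if }v_j\neq0.
\end{equation}
This is trivial for $j=0$. Suppose that it holds for the indices below $j$. As $\varepsilon^{j-i}|u_j|\leq\varepsilon U$, at $(j-1)$--good times \eqref{eq:scaled} reads
\begin{equation}\label{eq:good}
\dot u_j\in F_j-R_j\Sign(u_j)+[-\varepsilon\Lambda,\varepsilon\Lambda],
\end{equation}
with $F_j$ and $R_j$ from \eqref{eq:ideal}. By monotonicity, $\frac{d}{dt}|u_j-v_j|\leq\varepsilon\Lambda$ at those times. At the others this derivative is at most $2\Lambda$. Therefore
\begin{equation}\label{eq:err}
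|u_j-v_j|\leq\varepsilon\Lambda H+2^{j+1}\Lambda\eta_{j-1}\leq\eta_j/4\qquad\text{on }[0,H].
\end{equation}

Let $t$ be $j$--good, and let $(t_1,t_2)$ be the interval of $[0,H]\setminus\mathcal B_j$ containing it. If $v_j\neq0$ on this interval, its slope is a nonzero integer by regularity. Hence $|v_j(t)|\geq\eta_j$, and \eqref{eq:err} yields $\sign(v_j)u_j\geq3\eta_j/4>\varepsilon U$ at time $t$.

If $v_j=0$ on the interval, then $|F_j|\leq R_j$, and so $|F_j|\leq R_j-1$ by regularity. All times in $[t_1+\eta_{j-1},t]$ are $(j-1)$--good. By \eqref{eq:good}, $|u_j|$ decreases there at a rate of at least $1/2$ whenever it is nonzero. This interval has length at least $3\eta_j/4$, and $|u_j|\leq\eta_j/4$ at its beginning. Thus $u_j(t)=0$, which proves \eqref{eq:claim}.

Every unit interval in $[0,H]$ contains $q$--good times, and at such times $x=0$ if and only if $v=0$. Hence $|T^*-\tau|\leq1$. Moreover, (ii) holds with entries of absolute value larger than $\varepsilon^{q+1}$.

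\emph{Step 3: the remaining edges.} Give them a weight $\delta'$. This adds to \eqref{eq:flow} a force with sum zero and norm at most $\delta:=2n\delta'$, where $n$ is the number of edges. Take for $\delta'$ the largest negative power of two with $2\delta H\leq\min\{\mu,\varepsilon^{q+1}\}$, where $\mu$ refers to the graph of Step 1. Then Lemma~\ref{l:pert} gives (i) and (ii). Finally, multiply all weights and $x^0$ by a common power of two to make them integers.
\end{proof}

\subsection{The clock}\label{s:clock}
The \emph{graph of a circuit} has the gates as vertices, and an edge $\{i,j\}$ whenever $i\geq1$ and $a_{ji}>0$. The ground is not part of it.

Fix an integer $P\geq1$, and let $T:=3^{P+1}$ and $L_l:=T/3^l$ for $l=0,\dots,P$. We will generate the square waves
\[
s_l:=\sq_{L_l},\qquad\text{where }\ \sq_L(t):=(-1)^{\lfloor t/L\rfloor}.
\]
A \emph{battery} is a gate with initial value $T$ whose only input is the ground, with coefficient $1$. Its value is $\max\{T-t,0\}$, so it has sign $s_0$ on $(0,T)$.

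We use two identities. Define $\phi_L$ by $\phi_L(t+L)=-\phi_L(t)$ and
\[
\phi_L(t)=2t\ \text{ on }[0,2L/3],\qquad \phi_L(t)=4(L-t)\ \text{ on }[2L/3,L].
\]
Then, almost everywhere,
\begin{equation}\label{eq:lag}
\sign\phi_L=\sq_L,\qquad \dot\phi_L(t)=3\sq_L(t+L/3)-\sign\phi_L(t).
\end{equation}
Thus a gate can delay a square wave by $L/3$. The second identity is the classical three--phase frequency tripler
\begin{equation}\label{eq:triple}
\sq_L(t-2L/3)+\sq_L(t-4L/3)+\sq_L(t-2L)=\sq_{L/3}(t).
\end{equation}
Both sides change sign under $t\mapsto t+L$, and take the values $1,-1,1$ on the three thirds of $(0,L)$.

The \emph{clock} consists of a battery followed by gates $(l,r)$, $0\leq l\leq P$, $1\leq r\leq6$, in lexicographic order. Gate $(l,r)$ has the integer initial value $\phi_{L_l}(-rL_l/3)$ and coefficient $1$ on the ground. It has coefficient $3$ on each of the following inputs:
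\begin{itemize}
\item the gate $(l,r-1)$, if $r\geq2$;
\item the gates $(l-1,2)$, $(l-1,4)$ and $(l-1,6)$, if $r=1$ and $l\geq1$;
\item the battery, if $(l,r)=(0,1)$.
\end{itemize}

\begin{lemma}\label{l:clock}
The clock is regular and its initial values are at most $2T$ in absolute value. Almost everywhere on $(0,T)$, gate $(l,6)$ has sign $s_l$ and gate $(l,3)$ has sign $-s_l$. The graph of the clock has $8P+6$ edges. If the gates are placed on a line in their order, the edges form noncrossing arcs, nested to depth at most three.
\end{lemma}
\begin{proof}
Every signed sum of the coefficients of a gate is congruent to $\pm1$ modulo $3$, and $|\phi_L|\leq4L/3$. By induction, \eqref{eq:lag} and \eqref{eq:triple} show that $\phi_{L_l}(t-rL_l/3)$ solves the inclusion of gate $(l,r)$ on $(0,T)$. This gives the signs. The graph is a path with $6P+6$ edges, together with the nested chords from $(l,2)$ and $(l,4)$ to $(l+1,1)$ for $l<P$.
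\end{proof}

\subsection{Evaluation of quantified formulas}
Consider a formula
\[
\Phi=Q_1b_1\cdots Q_pb_p\ \psi(b_1,\dots,b_p),\qquad Q_k\in\{\exists,\forall\},
\]
where $\psi$ is a conjunction of nonempty clauses. Deciding whether $\Phi$ is true is PSPACE-complete \cite{sm}. Let $\Phi_k(b_1,\dots,b_k)$ be the formula left after removing the first $k$ quantifiers.

Take $P=2p$, and regard $b_k$ as true at time $t$ if $s_{2k-1}(t)=1$. For $0\leq k\leq p$, a \emph{$k$--window} is a maximal open subinterval of $(0,T)$ on which $s_{2k}=1$. The only $0$--window is $(0,T)$. The $k$--windows and the gaps between them have length at least three, and $b_1,\dots,b_k$ are constant on each $k$--window. Every $(k-1)$--window contains $k$--windows for both values of $b_k$.

Whenever a gate below requires a battery or a signal $\pm s_l$ as an input, we give it its own copy of the battery or of the clock.

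A \emph{$k$--switch} with inputs $y_1,\dots,y_r$, positive integer weights $A_1,\dots,A_r$ and odd threshold $\theta>0$ is the following gate. Put $A:=\sum_iA_i$ and $B:=(T+1)A$. The gate starts at zero, and its coefficients are $A_i$ on $y_i$, $B$ on a signal $s_{2k}$, $A+B$ on a battery, and $\theta+2B$ on the ground. Their sum is odd, so the gate is regular.

\begin{lemma}\label{l:switch}
A $k$--switch is nonnegative, is nonincreasing after time $T$, and vanishes at the beginning of every $k$--window. Inside a $k$--window its velocity is
\begin{equation}\label{eq:switch}
2\sum_{i:\,y_i>0}A_i-\theta,
\end{equation}
except that it remains at zero while it is zero and this number is negative.
\end{lemma}
\begin{proof}
At negative values of the gate, the battery contributes $A+B$ to the velocity, whether it is positive or zero. The velocity would then be positive, so negative values do not occur.

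At positive values, an input with coefficient $a$ contributes $a$ if it is positive and $-a$ ot\-her\-wise. After time $T$ the battery is zero, and the velocity is negative. In a $k$--window the contributions add up to \eqref{eq:switch}, which is at most $2A$. In a gap they add up to $2B$ less, hence to at most $-2AT$. The gate therefore never exceeds $2AT$, and it returns to zero within one unit of time in every gap.
\end{proof}

\begin{proposition}\label{p:qbf}
From $\Phi$ one can construct in polynomial time a regular circuit with $M\leq2T$, whose graph is connected and outerplanar, and which has a nonnegative gate $g_0$ with the following property. If $\Phi$ is false, then $g_0\equiv0$. If $\Phi$ is true, then $g_0>0$ on $(T-1,T)$.
\end{proposition}
\begin{proof}
For $k=p,\dots,0$ we construct a $k$--switch $g_k$ such that, on every $k$--window,
\begin{itemize}
\item $g_k$ vanishes if $\Phi_k(b_1,\dots,b_k)$ is false;
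\item $g_k$ is positive during the last unit of time if $\Phi_k(b_1,\dots,b_k)$ is true.
\end{itemize}
The weights $A_i$ are $1$ unless stated otherwise.

For each of the $r$ clauses take a $p$--switch with threshold $1$, whose inputs are the signals $\pm s_{2k-1}$ corresponding to its literals. By Lemma~\ref{l:switch}, it is positive throughout a $p$--window if the clause is satisfied, and zero otherwise. Let $g_p$ be the $p$--switch with these $r$ inputs and threshold $2r-1$.

Given $g_k$, we add five $(k-1)$--switches. For $\sigma\in\{+,-\}$, the switch $h^\sigma$ has the inputs $g_k$, $s_{2k}$ and $\sigma s_{2k-1}$, and threshold $5$. The switch $\ell^\sigma$ has the single input $h^\sigma$, with weight $T$, and threshold $1$. The switch $g_{k-1}$ has the inputs $\ell^+$ and $\ell^-$. Its threshold is $1$ if $Q_k=\exists$, and $3$ if $Q_k=\forall$.

Fix a $(k-1)$--window, and identify $\sigma$ with a truth value. The switch $h^\sigma$ rises exactly when all its three inputs are positive. If $\Phi_k(b_1,\dots,b_{k-1},\sigma)$ is false, this never happens, so $h^\sigma$ and $\ell^\sigma$ vanish on the window. If it is true, then $h^\sigma$ is positive during the last unit of time of some $k$--window inside the given window. During that unit $\ell^\sigma$ rises by $2T-1$. Since it never falls faster than at unit speed, it stays positive until the end of the $(k-1)$--window. By \eqref{eq:switch}, $g_{k-1}$ has the two required properties. For $k=0$ they give the assertion, because $g_0$ cannot increase after time $T$.

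Each copy of a clock or battery is attached to the rest by a single edge. The clause switches form a star around $g_p$. Each quantifier contributes the cycle $g_k,h^+,\ell^+,g_{k-1},\ell^-,h^-$, and consecutive cycles share only one vertex. Hence every block of the graph is an edge, a cycle or a block of a clock. All of these are outerplanar, and so is the graph.
\end{proof}

\subsection{Layout on a grid}
The vertices of an outerplanar graph can be placed on a line in polynomial time, with any prescribed vertex last, so that the edges form noncrossing arcs above the line. We assign depth $1$ to an innermost arc, and to any other arc one more than the largest depth below it.

\begin{lemma}\label{l:grid}
Let the graph of a circuit be connected, have $W/2\geq1$ edges, and be drawn in this way with depth at most $d$. For every $h\geq d+1$, the grid with rows $-h,\dots,h$ and columns $1,\dots,W$ carries a layout, computable in time polynomial in its size. In this layout $V_0$ is row $0$, and the pixel $(1,W)$ belongs to the last gate on the line.
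\end{lemma}
\begin{proof}
Give the gates consecutive segments of row $1$, with one pixel for each incident arc, ordered so that arcs do not cross. Draw an arc of depth $k$ as the path that climbs from one of its end pixels to row $k+1$, runs along that row, and descends to the other end pixel. These paths are disjoint. Assign the interior of each path to one of its two gates. Then assign the remaining pixels of the rows $1,\dots,h$, one at a time, to a neighboring set.

The resulting sets $V_1,\dots,V_q$ are connected, have the required adjacencies, and all touch row $0$. Reflection in row $0$ defines the sets $V_{-j}$.
\end{proof}

\section{Complexity analysis}

The clock alone already yields a lower bound for the active--set method of Section~2.

\begin{theorem}\label{t:pieces}
For every $P\geq1$ there are positive integer weights and an integer initial image on the grid of size $9\times(16P+12)$, computable in time polynomial in $P$, for which the flow \eqref{eq:flow} has at least $3^P-1$ affine pieces.
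\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:grid} with $d=3$ and $h=4$ to the clock, and then Proposition~\ref{p:real}. Gate $(P,6)$ has alternating signs on $3^P$ consecutive intervals of length three. By (ii), some entry of $x(t)$ has alternating signs at $3^P$ times. An affine piece accounts for at most one change of sign.
\end{proof}

A long path might still admit a shortcut to its end. Our main result excludes this for the extinction time, unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{theorem}\label{t:hard}
Fix $\rho\in(1,\sqrt2)$.
\begin{enumerate}
\item[(i)] From a quantified Boolean formula $\Phi$ one can compute in polynomial time a grid with $m$ pixels, positive integer weights, an integer image $x^0$ with sum zero, and a positive integer $\Theta$, such that
\[
T^*\leq\Theta\ \text{ if $\Phi$ is false},\qquad T^*\geq2\rho^m\Theta\ \text{ if $\Phi$ is true}.
\]
\item[(ii)] Under Assumption~\ref{h:tv}, $T^*$ can be computed with error at most $2^{-k}$ in space polynomial in $k$ and in the length of the input.
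\end{enumerate}
In particular, distinguishing the two cases in {\rm(i)} is a PSPACE-complete promise problem, and approximating $T^*$ within a factor $\rho^m$ is PSPACE-hard.
\end{theorem}
\begin{proof}
(i) Take the circuit of Proposition~\ref{p:qbf}. Let it have $q$ gates, let its graph have $W/2$ edges, and set $\Theta:=2^{q+2}T$. Fix an integer $\nu$, depending only on $\rho$, such that
\[
2(1+1/\nu)^2\log_2\rho+1/\nu\leq1.
\]
Put $h:=\nu\max\{W,\lceil\log_2(2\Theta)\rceil\}$ and $N:=h^2$.

We append a delay line of gates $d_1,\dots,d_N$ with initial value zero. With $d_0:=g_0$, the only input of $d_r$ is $d_{r-1}$, with coefficient $1$. These gates are regular and nonnegative, and they have no coefficient on the ground.

To lay out the enlarged circuit, apply Lemma~\ref{l:grid} with $g_0$ last, and add $h$ columns on the right. Extend $V_0$ along row $0$. The new upper block has $N$ pixels. Run through it column by column in alternating directions, starting at $(1,W+1)$, and give one pixel to each $d_r$. The lower block is its mirror image. Proposition~\ref{p:real} now supplies the weights and $x^0$. The number of pixels is
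\[
m=(2h+1)(W+h)\leq2(1+1/\nu)^2N.
\]
Since $\log_2(2\Theta)\leq N/\nu$, it follows that $2\rho^m\Theta\leq2^N$.

If $\Phi$ is false, then $g_0$ and the whole delay line vanish identically. Lemma~\ref{l:ideal}, applied to the first $q$ gates, gives $\tau\leq2^{q+1}T$. Hence $T^*\leq\tau+2\leq\Theta$.

If $\Phi$ is true, then $d_0>0$ on $(T-1,T)$. The gate $d_r$ rises at unit speed while $d_{r-1}>0$, and never falls faster than at unit speed. So if $d_{r-1}>0$ on $(T-1,T-1+L)$, then $d_r>0$ on $(T-1,T-1+2L)$. We obtain $\tau\geq T-1+2^N$, and therefore $T^*\geq\tau-2\geq2^N$.

(ii) Rescale $C$ and $x^0$ so that $\norm{C}\leq1$. Then multiply $x^0$ by $2^k$, which multiplies $T^*$ by $2^k$. With $\kappa$ from Lemma~\ref{l:track}, run $z^{j+1}=z^j-C^\top\sign(Cz^j)$ from $\kappa x^0$ until $\norm{z^j}\leq\kappa\mu/2$. The quotient $j/\kappa$ differs from the rescaled extinction time by at most one. There are at most $\kappa\norm{x^0}/\mu$ steps, and all iterates have a common denominator with polynomially many digits. Thus the counter and the current iterate fit in polynomial space.
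\end{proof}

We next show that the factor in Theorem~\ref{t:hard} is of the right order. For $x^0$ in the range of $C^\top$, let
\begin{equation}\label{eq:dual}
\lambda:=\min\{\norm{\xi}_\infty:C^\top\xi=x^0\}.
\end{equation}
This linear program gives the smallest $\beta$ for which $0$ minimizes $\frac12\norm{x-x^0}^2+\beta J(x)$. The inequality $\lambda\leq T^*$ is known \cite{bbcn}, as is the monotonicity of $J(x)/\norm{x}$ along the flow, which we use below; see \cite{bb}. The converse inequality depends only on the rank of $C$.

\begin{theorem}\label{t:upper}
Let $C$ be any real matrix of rank $d$, and let $x^0$ lie in the range of $C^\top$. Then
\[
\lambda\leq T^*\leq(4^d-1)\lambda.
\]
\end{theorem}
\begin{proof}
We may assume that $x^0\neq0$. The flow stays in the range of $C^\top$, so $Cx(t)=0$ only if $x(t)=0$. If $T^*$ is finite, then $x^0=C^\top\int_0^{T^*}\xi\,dt$, which gives the lower bound.

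Put $r(t):=\norm{x(t)}$. On $(0,T^*)$ we have $J(x)=-\langle\dot x,x\rangle$ and $\frac{d}{dt}J(x)=-\norm{\dot x}^2$. Consequently
\[
\dot r=-\frac{J(x)}{r},\qquad \ddot r=\frac1r\Big(\norm{\dot x}^2-\frac{\langle\dot x,x\rangle^2}{r^2}\Big)\geq0.
\]
By convexity of $r$, for $t<s<T^*$,
\[
\frac{J(x(s))}{r(s)}=-\dot r(s)\leq\frac{r(t)}{s-t}.
\]
Moreover, $x(t)=C^\top\zeta$ for some $\zeta$ with $\norm{\zeta}_\infty\leq\lambda+t$. Therefore
\begin{equation}\label{eq:angle}
|\langle x(t),x(s)\rangle|\leq(\lambda+t)J(x(s))\leq\frac{\lambda+t}{s-t}\,r(t)r(s).
\end{equation}

Let $t_j:=(4^j-1)\lambda$, and suppose that $T^*>t_d$. By \eqref{eq:angle}, the Gram matrix of the unit vectors $x(t_j)/r(t_j)$, $j=0,\dots,d$, has off--diagonal entries of absolute value at most $1/(4^{|i-j|}-1)$. In each row these add up to at most
\[
2\sum_{k\geq1}\frac1{4^k-1}\leq\frac83\sum_{k\geq1}4^{-k}=\frac89.
\]
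The matrix is strictly diagonally dominant, hence nonsingular. This gives $d+1$ independent vectors in a space of dimension $d$, a contradiction.
\end{proof}

\begin{remark}
An exponential factor is necessary in Theorem~\ref{t:upper} even on a weighted path. Take a battery with initial value $1$, followed by a delay line of $N$ gates, and lay it out on a path with $2N+3$ vertices. The construction in Proposition~\ref{p:real} gives $\lambda=1$ and $T^*\geq2^N-2$.
\end{remark}

\section{Application examples}

In this section $\rho\in(1,\sqrt2)$ is fixed.

\subsection{Iterative methods and second--order information}
Let $\norm{C}\leq1$ and $\gamma\geq1$, and let $\clip$ be the projection onto $[-1,1]^n$. The following methods for minimizing $J$, all with unit steps, have the form $z^{k+1}=z^k-C^\top\xi^k$:
\begin{enumerate}
\item[(a)] the subgradient method, $\xi^k\in\Sign(Cz^k)$;
\item[(b)] the proximal point method, $\xi^k\in\Sign(Cz^{k+1})$;
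\item[(c)] the gradient method for the Huber regularization, $\xi^k=\clip(\gamma Cz^k)$;
\item[(d)] the Chambolle--Pock method \cite{cp}, $\xi^k=\clip(\xi^{k-1}+C(2z^k-z^{k-1}))$, with $\xi^{-1}=0$ and $z^{-1}=z^0$.
\end{enumerate}
We also consider the continuous--time form of the enriched direction of \cite{dm}, with the identity in place of the Hessian approximation of $f$:
\begin{enumerate}
\item[(e)] $(I+\gamma C^\top D(z)C)\dot z=-C^\top\xi$, with $\xi\in\Sign(Cz)$.
\end{enumerate}
Here $D(z)$ is diagonal, with $i$th entry $1$ if $|\langle c_i,z\rangle|\leq1/\gamma$ and $0$ otherwise. We allow any locally absolutely continuous solution of (e) on $[0,\infty)$.

\begin{corollary}
Consider any of the methods {\rm(a)--(e)}. Given a weighted grid with $m$ pixels and $\norm{C}\leq1$, an initial image and a tolerance $r>0$, it is PSPACE-hard to approximate within a factor $\rho^m$ the first iteration, or the first time, at which $\norm{z}\leq r$. The instances do not depend on the method or on $\gamma$.
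\end{corollary}
\begin{proof}
For (a)--(d), put $z(t):=z^{\lfloor t\rfloor}$ and $\xi(t):=\xi^{\lfloor t\rfloor}$. Each step has length at most $\sqrt n$. Hence $|\langle c_i,z^k\rangle|>2+\sqrt n$ implies $\xi_i^k=\sign\langle c_i,z^k\rangle$ in all four cases, and Definition~\ref{d:inexact} is satisfied.

In (e), the second--order term is a total derivative:
\[
\frac{d}{dt}\big(z+C^\top\clip(\gamma Cz)\big)=-C^\top\xi.
\]
Thus $\norm{z-\hat z}\leq2\sqrt n$ for every $\gamma$, and Definition~\ref{d:inexact} is again satisfied.

Rescale the instance of Theorem~\ref{t:hard} so that $\norm{C}\leq1$. Start from $\kappa x^0$ and take $r=\kappa\mu/2$, as in Lemma~\ref{l:track}. The tolerance is reached by time $\kappa\Theta$ if $\Phi$ is false, and not before $\kappa(2\rho^m\Theta-1)>\rho^m\kappa\Theta$ if $\Phi$ is true.
\end{proof}

\subsection{Image denoising}\label{s:denoise}
Strong convexity does not remove the difficulty. Consider \eqref{eq:P} with $f(x)=\frac12\norm{x-y}^2$, and start the descent at the observed image $y$.

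\begin{corollary}
Given a weighted grid with $m$ pixels, an image $y$ and $\beta>0$, it is PSPACE-hard to approximate within a factor $\rho^m$ the time at which the solution of $\dot x\in-\partial\varphi(x)$, $x(0)=y$, reaches the minimizer. This holds even if the minimizer is $0$ and is reached in finite time.
\end{corollary}
\begin{proof}
Take $y=x^0$ from Theorem~\ref{t:hard}. The curve $z(t):=x(t/\beta)$ satisfies $\dot z\in-\partial J(z)+e$, where $e=(y-z)/\beta$ has sum zero. Since $\varphi(z)\leq\varphi(y)$, we have $\norm{e}^2\leq2J(y)/\beta$. For $\beta:=72J(y)/\mu^2$, Lemma~\ref{l:pert} applies with $\delta=\mu/6$. So $z$ reaches zero at a time $T'$ with $|T'-T^*|\leq T^*/3$. It stays there, and hence $0$ is the minimizer. The two cases of Theorem~\ref{t:hard} remain separated by a factor $\rho^m$. Applying this with a slightly larger $\rho$ proves the assertion.
\end{proof}

\subsection{Pattern matrices with small entries}
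Outside the class of difference matrices, large entries in $C$ are not needed.

\begin{corollary}
Consider matrices $C$ with at most two nonzero entries per row, all in $\{-1,1,2\}$, and rational initial points. For these, approximating the extinction time of \eqref{eq:flow} within any constant factor is PSPACE-hard.
\end{corollary}
\begin{proof}
Divide the weights and the initial image of Theorem~\ref{t:hard} by a power of two, so that $w_{ij}=\sum_{r\in S_{ij}}2^{-r}$ with $S_{ij}\subset\{1,\dots,R\}$. Introduce variables $X_{i,r}$ for $0\leq r\leq R$. Take the rows $X_{i,r}-X_{j,r}$ for $r\in S_{ij}$, and eight copies of each row $2X_{i,r}-X_{i,r-1}$ for $r\geq1$. With $\alpha:=\sum_{r=0}^R4^{-r}$, we claim that
\[
X_{i,r}(t):=2^{-r}x_i(t/\alpha)
\]
solves the new flow.

On the rows of the first kind use the multipliers of $x$. They exert forces $F_{i,r}$ with $|F_{i,r}|\leq4$ and $\sum_r2^{-r}F_{i,r}=\dot x_i$, where also $|\dot x_i|\leq4$. For fixed $i$, the residuals $e_r:=\dot X_{i,r}-F_{i,r}$ therefore satisfy $|e_r|\leq8$ and $\sum_r2^{-r}e_r=0$.

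Set $\pi_{R+1}:=0$ and $\pi_r:=(e_r+\pi_{r+1})/2$ for $r=R,\dots,1$. Then $|\pi_r|\leq8$, $e_r=2\pi_r-\pi_{r+1}$ for $r\geq1$, and $e_0=-\pi_1$. The rows of the second kind are active, and with multipliers $-\pi_r/8$ they supply the residuals. This proves the claim. The new extinction time is $\alpha T^*$, so the gap of Theorem~\ref{t:hard} is preserved.
\end{proof}

\end{document}
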